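\documentclass[12pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Rd}{\ddot{\mathbf{R}}}
\newcommand{\Ud}{\ddot{\mathbf{U}}}
\newcommand{\MR}{\mathbf{M}_{\ddot{\mathbf{R}}}}
\newcommand{\IH}{(\mathbf{I}-\mathbf{H_X})}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\diag}{diag}

\title{\bf A short proof, and a correction, of the unbiasedness theorem for
bias-reduced linearization in fixed effects models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In regressions with few clusters, standard errors are often computed by
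bias-reduced linearization (BRL). The main theorem of Pustejovsky and Tipton
(2018) states that their version of BRL is exactly unbiased under a working
model, for arbitrary weights and fixed effects, given a rank condition. In that
generality the statement is false: in a weighted difference-in-differences
design, the variance estimator can even be identically zero. This paper gives a
short null-space argument that proves the theorem in every case in which it is
true, including ordinary least squares with any working model, and identifies
those cases exactly. The same argument proves the full conclusion, under the
original hypotheses alone, when the adjustment is computed from the weighted
residuals.
\end{abstract}

\section{INTRODUCTION}

Applied researchers who work with panels or grouped samples usually report
standard errors from a cluster-robust variance estimator (CRVE; Liang and Zeger
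1986). Such an estimator uses residuals in place of the unobserved errors, and
with few clusters it tends to be too small. The bias-reduced linearization (BRL)
of Bell and McCaffrey (2002) transforms the residuals of each cluster so as to
remove the bias under a working model for the errors.

A state-by-year panel with state fixed effects shows the difficulty with this
method. The residuals of each state obey a linear constraint, so the covariance
matrix that BRL has to invert is singular. Pustejovsky and Tipton (2018;
hereafter PT) used a Moore--Penrose inverse instead. Their Theorem~1 asserts that
the resulting estimator, CR2, is still exactly unbiased, for any weights and any
working model, if the regression can be fitted with any one cluster left out.
Their proof places the covariates in the column space of a block of the residual
projection. To do so it builds an explicit preimage from the inverse of a
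leave-one-out Gram matrix, factors the projection, and multiplies out.

This paper looks at the null space instead, which has three benefits. First, the
construction and its verification disappear, and the rank condition is used in a
single line. Second, every step is an equivalence, so the argument gives a
necessary and sufficient condition for unbiasedness. That condition always holds
for ordinary least squares (OLS), but it can fail when weights vary within
clusters that have their own fixed effects. \emph{PT's theorem therefore cannot
be proved as printed.} Finally, the argument shows how to change the adjustment so
that the conclusion holds in the full generality that PT claimed.

The closest earlier argument is PT's own. I keep its first step, that the
pseudo-inverse leaves behind an orthogonal projection, and its last, which takes
expectations. Koles\'ar (2024) treats the unweighted estimator with a
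pseudo-inverse and, as I recall it, gives a sufficient condition of the same
leave-one-out type. For OLS, the link between singular blocks of the residual
projection and regressors confined to one cluster is well known; Chen (2026,
Example 3.5) states it explicitly, and MacKinnon, Nielsen, and Webb (2023) discuss
its counterpart for the jackknife. The proof below rests on the weighted form of
that observation. PT have corrected their Theorem~2, but I know of no earlier
report of the problem with Theorem~1.

The rest of this section fixes notation, which follows PT. Section~\ref{sec:brl}
states the results, Section~\ref{sec:example} gives the counterexample, and
Section~\ref{sec:conclusion} concludes. Proofs are in the appendices and use only
elementary linear algebra.

\subsection{Econometric framework}

For clusters $i=1,\dots,m$, let
\[
\m y_i=\m R_i\bbeta+\m S_i\boldsymbol\gamma+\m T_i\boldsymbol\mu+\beps_i .
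\]
Here $\m R_i$ holds the $r$ covariates of interest, $\m S_i$ the fixed effects
shared by several clusters, and $\m T_i$ the cluster-specific fixed effects, with
$\m T_k\m T_i'=\m 0$ for $k\ne i$. The errors have mean zero and are independent
across clusters. All moments are conditional on the covariates. Dropping the
subscript stacks the clusters, and a subscript $i$ on a stacked matrix selects the
rows of cluster $i$. Put $\m U=[\m R\ \m S]$ and $\m X=[\m U\ \m T]$.

The model is fitted by weighted least squares with
$\m W=\diag(\m W_1,\dots,\m W_m)$, where each $\m W_i$ is symmetric and
nonsingular. For a matrix of regressors $\m Z$, write
$\m{M_Z}=(\m Z'\m W\m Z)^{-1}$ and $\m{H_Z}=\m Z\m{M_Z}\m Z'\m W$. As in PT, these
inverses are taken to exist, which is automatic if $\m X$ has full column rank and
$\m W$ is positive definite. The residual vector is $\m e=\IH\m y=\IH\beps$.

\subsection{Absorption}

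Let $\Ud=(\m I-\m{H_T})\m U$, and let $\Rd$ be the residual from the weighted
regression of $\m R$ on $[\m S\ \m T]$. The estimator of $\bbeta$ is
$\hat\bbeta=\MR\Rd'\m W\m y$.

Every vector in $\col(\m T_i)$, extended by zeros to the other clusters, lies in
$\col(\m T)$. Indeed, $\m T\m T_i'$ vanishes outside cluster $i$, and
$\col(\m T_i\m T_i')=\col(\m T_i)$. The normal equations $\m T'\m W\Ud=\m 0$ and
$\m T'\m W\Rd=\m 0$ therefore hold cluster by cluster:
\begin{equation}\label{eq:normal}
\m T_i'\m W_i\Ud_i=\m 0,\qquad \m T_i'\m W_i\Rd_i=\m 0 .
\end{equation}

\section{BIAS REDUCED LINEARIZATION}\label{sec:brl}

A choice of adjustment matrices $\m A_1,\dots,\m A_m$ defines the CRVE
\begin{equation}\label{eq:V}
\m V=\MR\Bigl(\sum_{i=1}^m\Rd_i'\m W_i\m A_i\m e_i\m e_i'\m A_i'\m W_i\Rd_i\Bigr)\MR .
\end{equation}
Fix a positive definite working model $\bPhi=\diag(\bPhi_1,\dots,\bPhi_m)$, with
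Cholesky factorizations $\bPhi_i=\m D_i'\m D_i$, and let
$\m C_i=\IH_i\bPhi\IH_i'$. PT's criterion for the adjustment is
\begin{equation}\label{eq:criterion}
\Rd_i'\m W_i\m A_i\m C_i\m A_i'\m W_i\Rd_i=\Rd_i'\m W_i\bPhi_i\m W_i\Rd_i ,
\end{equation}
and their CR2 estimator is \eqref{eq:V} with
\begin{equation}\label{eq:A}
\m A_i=\m D_i'\m B_i^{+1/2}\m D_i,\qquad \m B_i=\m D_i\m C_i\m D_i' .
\end{equation}
For a positive semidefinite $\m B$, the matrix $\m B^{+1/2}$ acts as
$\lambda^{-1/2}$ on each eigenspace with eigenvalue $\lambda>0$, and as zero on
$\ker\m B$.

\subsection{Exact unbiasedness}

From now on $\m A_i$ is given by \eqref{eq:A} and $\m V$ is the CR2 estimator.
Applying the same recipe to the weighted residuals $\m W_i\m e_i$, in place of
$\m e_i$, gives
\begin{equation}\label{eq:Astar}
\m A_i^*=\m D_i'(\m B_i^*)^{+1/2}\m D_i\m W_i,\qquad
\m B_i^*=\m D_i\m W_i\m C_i\m W_i\m D_i' .
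\end{equation}
Let $\m V^*$ be the estimator \eqref{eq:V} with these matrices. For OLS,
$\m V^*=\m V$. The hypotheses of the following theorem are those of PT's
Theorem~1.

\begin{thm}\label{thm:main}
Suppose that $\m L_i=\sum_{k\ne i}\Ud_k'\m W_k\Ud_k$ is nonsingular and that
$\Var(\beps_i)=\sigma^2\bPhi_i$, with $\sigma^2>0$, for $i=1,\dots,m$.
\begin{enumerate}
\item[(a)] The matrix $\m A_i$ satisfies \eqref{eq:criterion} if and only if
\begin{equation}\label{eq:condition}
\m T_i'\m W_i^2\Rd_i=\m 0 .
\end{equation}
If this holds for every $i$, then $\m V$ is exactly unbiased. Otherwise
$\Var(\hat\bbeta)-\E(\m V)$ is positive semidefinite and nonzero.
\item[(b)] Every $\m A_i^*$ satisfies \eqref{eq:criterion}, and $\m V^*$ is exactly
unbiased.
\end{enumerate}
\end{thm}

Appendix A contains the proof. By \eqref{eq:normal}, condition
\eqref{eq:condition} holds whenever $\m W_i$ maps $\col(\m T_i)$ into itself. PT's
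statement is thus correct, with any working model, for OLS, for weights that are
constant within clusters, for compound symmetric weights with cluster intercepts,
and for arbitrary weights in models without cluster-specific effects. Part (b)
covers every case. The matrix $\m A_i^*$ need not be symmetric, and neither
\eqref{eq:V} nor \eqref{eq:criterion} requires it to be. Appendix B gives a
symmetric alternative.

The gap in the original proof is easy to locate. Criterion \eqref{eq:criterion}
requires the columns of $\m W_i\Rd_i$ to lie in $\col\IH_i$. PT show that the
columns of $\Rd_i$ lie there, and then treat this subspace as if it were preserved
by $\m D_i$ and $\m W_i$. The factor $\m D_i$ does no harm, because it also appears
in $\m B_i$. The factor $\m W_i$ has no such counterpart, and \eqref{eq:Astar}
supplies one.

\subsection{The role of the rank condition}

The proof also shows how much of the rank condition is needed. Say that $\bbeta$
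is \emph{identified without cluster $i$} if the equations $\m X_k\m a=\m 0$,
$k\ne i$, force the first $r$ entries of $\m a$ to vanish.

\begin{prop}\label{prop:sharp}
Suppose that $\Var(\beps_i)=\sigma^2\bPhi_i$ for all $i$, with $\sigma^2>0$, and
assume nothing about the $\m L_i$. Then $\m V^*$ is exactly unbiased if and only if
$\bbeta$ is identified without cluster $i$, for every $i$.
\end{prop}

See Appendix B for the proof. In particular, CR2 for OLS remains unbiased when some
nuisance coefficient is identified by only one cluster, provided that $\bbeta$
does not depend on any one cluster for its identification.

\subsection{Absorbing the cluster-specific effects}

PT's second theorem, in its corrected form, says that for OLS the adjustment may be
computed after absorbing $\m T$. It too has a short proof.

\begin{thm}[Pustejovsky and Tipton]\label{thm:absorb}
Let $\m W=\bPhi=\m I$, $\tilde{\m B}_i=\m I-\Ud_i\m M_{\Ud}\Ud_i'$, and
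$\tilde{\m A}_i=\tilde{\m B}_i^{+1/2}$. Then $\m A_i\Rd_i=\tilde{\m A}_i\Rd_i$, and
using $\tilde{\m A}_i$ in \eqref{eq:V} leaves $\m V$ unchanged.
\end{thm}

The proof is in Appendix C. It restricts a matrix function to an invariant
subspace, an idea that also underlies the fast CR2 formulas of Niccodemi et al.\
(2020) and Koles\'ar (2024). When $\m W=\bPhi^{-1}$, we have
$\m D_i\m W_i=(\m D_i')^{-1}$, and $\m V^*$ is the familiar estimator obtained by
whitening each cluster with this matrix and applying unweighted CR2. For $\m V^*$,
the shortcut in Theorem~\ref{thm:absorb} is therefore available with
inverse-variance weights as well.

\section{EXAMPLE}\label{sec:example}

The following counterexample to PT's Theorem~1 is computed directly from the
definitions. Take a two-period difference-in-differences design with $m_1\ge2$
treated clusters ($z_i=1$) and $m_0\ge2$ controls ($z_i=0$). Let $\m T$ consist of
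cluster intercepts, and let
\[
\m R_i=z_i(0,1)',\qquad \m S_i=(0,1)',\qquad \m W_i=\diag(1,3),\qquad
\bPhi_i=\bPhi_0=\m D'\m D .
\]
Assume that the working model is correct. Put $\m g=(-1,1)'$ and
$\m h=(-3,1)'/4$, and let $d_i=\m g'\m y_i$ be the change in cluster $i$. Write
$\bar d_z$ and $s_z^2$ for the sample mean and the usual unbiased sample variance
of the $d_i$ in group $z$.

Subtracting the weighted cluster mean turns $\m y_i$ into $\m h\,d_i$ and $\m U_i$
into $\Ud_i=\m h\,(z_i,1)$. So $\m L_i$ is a positive multiple of
$\sum_{k\ne i}(z_k,1)'(z_k,1)$, which is nonsingular because both groups survive
the deletion of a cluster. All of PT's hypotheses hold. The fit reduces to OLS of
$d_i$ on $(z_i,1)$, so $\hat\beta=\bar d_1-\bar d_0$. For a cluster in group $z$,
\[
\MR\Rd_i'\m W_i=\pm\,\m g'/m_z,\qquad
\m e_i=\m h\,(d_i-\bar d_z),\qquad
\m C_i=c_z\m h\m h',
\]
where $c_z=(1-1/m_z)\,\m g'\bPhi_0\m g$. The matrix
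$\m B_i=c_z(\m D\m h)(\m D\m h)'$ has rank one, so
$\m A_i\m h=\bPhi_0\m h/(c_z\m h'\bPhi_0\m h)^{1/2}$. Substituting in \eqref{eq:V}
gives
\[
\m V=\kappa\Bigl(\frac{s_1^2}{m_1}+\frac{s_0^2}{m_0}\Bigr),\qquad
\kappa=\frac{(\m g'\bPhi_0\m h)^2}{(\m g'\bPhi_0\m g)(\m h'\bPhi_0\m h)} .
\]
The two-sample estimator $s_1^2/m_1+s_0^2/m_0$ is unbiased for $\Var(\hat\beta)$.
Because $\m g$ and $\m h$ are not parallel, the Cauchy--Schwarz inequality gives
$\kappa<1$ for \emph{every} $\bPhi_0$. The factor does not depend on the number of
clusters, so the relative bias persists in large samples. Table~\ref{tab:kappa}
lists three cases; in the last, $\m V=0$ for all data. For $\m V^*$, the vector
$\m h$ in $\kappa$ is replaced by $\m W_i\m h=\tfrac34\m g$, and the factor
becomes~$1$.

\begin{table}[ht]
\centering
\caption{Expected value of the estimator divided by the true variance}
\label{tab:kappa}
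\medskip
\begin{tabular}{lcc}
\toprule
Working model (correctly specified) & $\m V$ & $\m V^*$\\
\midrule
$\bPhi_0=\m I$ & $4/5$ & $1$\\
$\bPhi_0=\m W_i^{-1}$ & $25/28$ & $1$\\
$\bPhi_0=\left(\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right)$ & $0$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSION}\label{sec:conclusion}

Whether BRL with a pseudo-inverse is unbiased depends on which linear combinations
of a cluster's residuals vanish identically. Under PT's rank condition, these are
just the normal equations for the cluster's own fixed effects. This one fact
proves their theorem where it holds, shows where it fails, and indicates the
repair. PT's simulations use OLS and are unaffected. The results here concern the
formulas as printed. I have not examined software implementations, nor the
small-sample behavior of tests based on $\m V^*$.

\section*{REFERENCES}
\begingroup
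\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

Bell, Robert M., and Daniel F. McCaffrey. 2002. ``Bias reduction in standard errors
for linear regression with multi-stage samples.'' \emph{Survey Methodology} 28 (2):
169--81.

Chen, Yanping. 2026. ``Covariance identification from regression residuals.''
arXiv:2610.41722.

Koles\'ar, Michal. 2024. ``Robust standard errors in small samples.'' Vignette for
the R package \texttt{dfadjust}, version 1.1.0.

Liang, Kung-Yee, and Scott L. Zeger. 1986. ``Longitudinal data analysis using
generalized linear models.'' \emph{Biometrika} 73 (1): 13--22.

MacKinnon, James G., Morten \O. Nielsen, and Matthew D. Webb. 2023. ``Leverage,
influence, and the jackknife in clustered regression models: Reliable inference
using summclust.'' arXiv:2205.03288.

Niccodemi, Gianmaria, Rob Alessie, Viola Angelini, Jochen Mierau, and Tom Wansbeek.
2020. ``Refining clustered standard errors with few clusters.'' Working paper,
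University of Groningen.

Pustejovsky, James E., and Elizabeth Tipton. 2018. ``Small sample methods for
cluster-robust variance estimation and hypothesis testing in fixed effects
models.'' \emph{Journal of Business \& Economic Statistics} 36 (4): 672--83. Cited
from the revised version of arXiv:1601.01981, which corrects Theorem~2.

\endgroup

\section*{Appendix A\quad Proof of Theorem \ref{thm:main}}

Fix $i$. We first show that
\begin{equation}\label{eq:kernel}
\IH_i'\m v=\m 0\quad\Longleftrightarrow\quad \m v\in\col(\m W_i\m T_i).\tag{A1}
\end{equation}
Because $\m{H_X'}$ is idempotent with range $\col(\m W\m X)$, the left side says
that $\m v$, extended by zeros, lies in $\col(\m W\m X)$. Equivalently,
$\m v=\m W_i\m x_i$ for some $\m x\in\col(\m X)$ that vanishes outside cluster $i$.
Write $\m x=\Ud\m b+\m T\m c$. By \eqref{eq:normal},
\[
\m 0=\sum_{k\ne i}\Ud_k'\m W_k\m x_k=\m L_i\m b ,
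\]
so $\m b=\m 0$ and $\m v=\m W_i\m T_i\m c$. The converse holds because vectors in
$\col(\m T_i)$ extend by zeros to vectors in $\col(\m T)$.

Now let $\m G_i=\m D_i\m W_i\Rd_i$, and let $\m P_i$ be the orthogonal projection
onto $\ker\m B_i$. Since $\m B_i^{+1/2}\m B_i\m B_i^{+1/2}=\m I-\m P_i$, the two
sides of \eqref{eq:criterion} are $\m G_i'(\m I-\m P_i)\m G_i$ and $\m G_i'\m G_i$.
Since $\E(\m e_i\m e_i')=\sigma^2\m C_i$ and
$\Var(\hat\bbeta)=\sigma^2\MR(\sum_i\m G_i'\m G_i)\MR$,
\begin{equation}\label{eq:bias}
\Var(\hat\bbeta)-\E(\m V)
=\sigma^2\MR\Bigl(\sum_{i=1}^m(\m P_i\m G_i)'(\m P_i\m G_i)\Bigr)\MR .\tag{A2}
\end{equation}
So the criterion holds, and the $i$th term of \eqref{eq:bias} vanishes, exactly
when $\m P_i\m G_i=\m 0$, that is, when
\[
(\m D_i'\m u)'\,\m W_i\Rd_i=\m 0\quad\text{for all }\m u\in\ker\m B_i .
\]

(a) As $\bPhi$ is positive definite, $\m u\in\ker\m B_i$ if and only if
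$\IH_i'\m D_i'\m u=\m 0$. By \eqref{eq:kernel} and the invertibility of $\m D_i$,
the vector $\m D_i'\m u$ ranges over $\col(\m W_i\m T_i)$. The condition is
therefore $\m T_i'\m W_i^2\Rd_i=\m 0$.

(b) The same reduction applies to $\m A_i^*$, with $\m B_i^*$ in place of $\m B_i$.
Now $\m W_i\m D_i'\m u$ ranges over $\col(\m W_i\m T_i)$, so $\m D_i'\m u$ ranges
over $\col(\m T_i)$. The condition is $\m T_i'\m W_i\Rd_i=\m 0$, which holds by
\eqref{eq:normal}. \qed

\section*{Appendix B\quad Two variations on the proof}

\paragraph{Proof of Proposition \ref{prop:sharp}.}
Without the rank condition, Appendix A still shows that $\m V^*$ is unbiased if and
only if $\m G_i'\m u=\m 0$ for all $i$ and all $\m u\in\ker\m B_i^*$. It also still
shows that $\m D_i'\m u$ ranges over the vectors $\m X_i\m a$ with
$\m X_k\m a=\m 0$ for $k\ne i$. For such a vector,
\[
\m G_i'\m u=\Rd_i'\m W_i\m X_i\m a=\Rd'\m W\m X\m a
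=[\,\MR^{-1}\ \ \m 0\ \ \m 0\,]\,\m a ,
\]
by the definition of $\Rd$. This vanishes exactly when the first $r$ entries of
$\m a$ do. \qed

\paragraph{A symmetric adjustment.}
Assume the hypotheses of Theorem~\ref{thm:main}. Let $\m Q_i$ be the within
transformation for cluster $i$, that is, the projection onto $\ker(\m T_i'\m W_i)$
along $\col(\m T_i)$. Replace $\m D_i$ by $\m D_i\m Q_i'$ throughout \eqref{eq:A}.
The new adjustment matrix is symmetric, and it equals $\m A_i$ if $\m T_i=\m 0$.
The matrix $\m G_i$ is unchanged, because $\m Q_i'$ fixes $\ker\m T_i'$, which
contains the columns of $\m W_i\Rd_i$. If $\m u$ is in the kernel of the new
$\m B_i$, then by \eqref{eq:kernel} the vector $\m Q_i\m D_i'\m u$ lies in
$\col(\m W_i\m T_i)$. It also lies in the orthogonal complement
$\ker(\m T_i'\m W_i)$, so it is zero. Hence
$\m u'\m G_i=(\m Q_i\m D_i'\m u)'\m W_i\Rd_i=\m 0$. As in Appendix A, criterion
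\eqref{eq:criterion} holds and the estimator is exactly unbiased.

\section*{Appendix C\quad Proof of Theorem \ref{thm:absorb}}

Here $\m{H_X}=\m H_{\Ud}+\m{H_T}$ is an orthogonal projection, so
$\m B_i=\tilde{\m B}_i-\m T_i\m{M_T}\m T_i'$. Thus $\m B_i$ and $\tilde{\m B}_i$
agree on $\ker\m T_i'$. They also map this subspace into itself, since
$\m T_i'\tilde{\m B}_i=\m T_i'$ by \eqref{eq:normal}. Hence $f(\m B_i)$ and
$f(\tilde{\m B}_i)$ agree on it for every polynomial $f$. Choose $f$ with $f(0)=0$
and $f(\lambda)=\lambda^{-1/2}$ at each positive eigenvalue of either matrix. Then
$\m A_i=f(\m B_i)$ and $\tilde{\m A}_i=f(\tilde{\m B}_i)$ agree on $\ker\m T_i'$,
which contains the columns of $\Rd_i$. Both matrices are symmetric, so they give
the same value in \eqref{eq:V}. \qed

\end{document}
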